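# Coarsest Sufficient Extensions of Linear and Nonlinear Causal Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A few expert-defined abstract variables rarely form a causally sufficient model, so further variables must be built to account for their common causes. For linear models, Massidda, Bacciu and Magliacane (2026) enumerate the inclusion-minimal ways of doing so. They also recover a consistent extension, provided that regression is exact and that some extension satisfies a non-collinearity condition. We remove non-collinearity, faithfulness and linearity. For analytic mechanisms that are invertible in their noise, we prove that if any sufficient extension exists, then a *coarsest* one exists. It aggregates the variables of every other extension, and up to local reparametrization it is the only extension with the fewest variables. Our Coarsest Sufficient Extender (**CSE**) decides existence and finds the structure of this extension in polynomial time, from the first and second derivatives of the model at almost any single point. For linear models it runs in near-linear time, and a thresholded variant is consistent with root-$n$ error. Given only the graph, it finds the unique smallest minimal sufficient extension, whereas deciding whether a second minimal one exists is NP-complete.

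## 1 Introduction

The quantities that scientists reason about, such as a price index or the activity of a brain region, are often aggregates of many measurements. Causal abstraction (Rubenstein et al., 2017; Beckers and Halpern, 2019) states when such aggregates obey a causal model of their own: intervening on the measurements and then aggregating must agree with intervening on the aggregates.

An expert can usually define only some of the aggregates, for instance a treatment and an outcome. The remaining measurements may then confound them. Massidda et al. (2026) posed the problem of adding abstract variables until this confounding disappears, and studied it for linear Additive Noise Models (ANMs). Their algorithm **RSE** lists the *minimal sufficient extensions* (**MiSE**) that the low-level graph allows. Their algorithm **dataRSE** selects one that supports a consistent abstract model. Its guarantee assumes exact regression, and it assumes that some extension meets a non-collinearity condition at every stage of the recursion.

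These results leave three gaps. Without non-collinearity, **dataRSE** can fail although a consistent extension exists (Example 2). With it, the guarantee does not say whether another extension has fewer variables, or how the output relates to the other extensions. Finally, the authors leave open whether the theory extends to nonlinear models.

We close these gaps by showing that the extensions are organized around a single canonical one. Our contributions are as follows.

1. For analytic models, linear or not, we prove that the sufficient extensions have a coarsest element whenever they exist. It is the unique one with the fewest variables. The result needs no non-collinearity or faithfulness assumption (Section 3).
2. We introduce **CSE**, which decides existence and computes the structure of the coarsest extension. With $d$ variables and $k$ edges, it takes $O((d+k)\log d)$ operations on linear models and $O(d^2(d+k)\log d)$ in general. We also show that a non-empty **MiSE** has a unique smallest member, computable in near-linear time, and that the **MiSE** cannot be listed in output-polynomial time unless P = NP (Section 4).
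3. We show that the extension identified by the guarantee for **dataRSE** is always the coarsest one, and we replace exact regression with ordinary least squares (Section 5).

## 2 Background

The low-level Structural Causal Model (SCM) $\mathcal L$ has real variables $X_1,\dots,X_d$, which we list in topological order and identify with their indices. Its equations are $x_l=f_l(x_{\mathrm{Pa}(l)},e_l)$, with mutually independent noise terms. We write $\mathcal L^i(e)$ for the solution under an intervention $i$.

An abstract variable $Y$ is a non-constant analytic function $\tau_Y:\mathbb R^d\to\mathbb R$, and it takes values in the range of $\tau_Y$. Its *relevant set* is $R_Y=\{l:\partial_l\tau_Y\not\equiv0\}$. We are given a non-empty set $\mathbf Y$ of *provided* abstract variables with disjoint relevant sets.

**Assumption 1 (Analytic Models).** Each $f_l$ is real analytic on its whole Euclidean domain. For all parent values, $e_l\mapsto f_l(x_{\mathrm{Pa}(l)},e_l)$ is onto $\mathbb R$ and its derivative never vanishes. The provided functions $\tau_Y$ have no critical points.

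We make this assumption throughout. It covers linear ANMs with linear provided variables. It also covers additive and location-scale noise models whose mechanisms are polynomials or neural networks with analytic activations. It lets us recover each noise term as an analytic function $e_l=\varepsilon_l(x)$.

**Definition 2 (Sufficient Extension).** A family $\tau=(\tau_Y)_{Y\in\mathbf Y'}$ of abstract variables with $\mathbf Y'\supseteq\mathbf Y$ is a *sufficient extension* if there are pairwise disjoint *blocks* $B_Y\supseteq R_Y$ and an acyclic SCM $\mathcal H$ with equations $y_Y=g_Y(y_{\mathrm{Pa}(Y)},e_{B_Y})$ such that

$$\tau\big(\mathcal L^{\mathrm{do}(R_J\gets v)}(e)\big)=\mathcal H^{\mathrm{do}(J\gets\tau_J(v))}(e)\tag{1}$$

for all $J\subseteq\mathbf Y'$, all values $v$ of $R_J=\bigcup_{Y\in J}R_Y$, and all $e\in\mathbb R^d$. The variables in $\mathbf Y'\setminus\mathbf Y$ are *new*. The extension is *linear* if all $\tau_Y$ and $g_Y$ are linear.

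Disjoint blocks make the abstract noise terms $e_{B_Y}$ independent, so $\mathcal H$ is causally sufficient. Interventions act on whole relevant sets. Fan and Zhang (2026) show that a restriction of this kind is needed to admit even sums as abstract variables. Every parametrically consistent and sufficient extension in the sense of Massidda et al. (2026), taken with an abstraction matrix that extends the provided one, is a linear sufficient extension (see Lemma 17).

We also use their graphical notions. Fix a family $R'$ of disjoint non-empty relevant sets.

- A directed path is *$R'$-direct* if none of its interior nodes is relevant. The *induced graph* has an edge $Y\to Q$, for $Y\neq Q$, if such a path leads from $R'_Y$ to $R'_Q$.
- The *targets* of a non-relevant variable are the abstract variables whose relevant sets it reaches by $R'$-direct paths. A relevant variable has its own abstract variable as its only target.
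- The family is *graphically sufficient* if no variable has two targets.
- The family is *graphically consistent* if, for each edge $Y\to Q$, every member of $R'_Y$ has an $R'$-direct path to $R'_Q$.

**Definition 3 (MiSE; Massidda et al., 2026).** Let $R$ be the provided family. The **MiSE** consists of the graphically sufficient and consistent families $R'\supseteq R$ such that no $R''$ with $R\subseteq R''\subsetneq R'$ is graphically sufficient.

## 3 Theory of Coarsest Sufficient Extensions

Inclusion cannot compare two members of the **MiSE**. We compare extensions by aggregation instead.

**Definition 4 (Coarseness).** An extension $\tau^*$ on $\mathbf Y^*$ is *coarser* than an extension $\tau'$ on $\mathbf Y'$ if there are pairwise disjoint sets $C_Y\subseteq\mathbf Y'$, for $Y\in\mathbf Y^*$, with two properties. First, $R^*_Y=\bigcup_{P\in C_Y}R'_P$. Second, near almost every point, $\tau^*_Y$ is a function of $(\tau'_P)_{P\in C_Y}$.

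**Theorem 5 (Coarsest Sufficient Extension).** *If the provided variables have a sufficient extension, then they have a sufficient extension $\tau^*$ with the following properties.*

1. *$\tau^*$ is coarser than every sufficient extension $\tau'$. If the functions $\tau'_P$ have no critical points, then $\tau^*_Y$ is a function of $(\tau'_P)_{P\in C_Y}$ on all of $\mathbb R^d$.*
2. *No sufficient extension has fewer variables. Any sufficient extension with equally many has, after renaming, the same relevant sets and everywhere parallel gradients.*
3. *If $\mathcal L$ is a linear ANM and the provided variables are linear, then $\tau^*$ can be taken linear. Up to scaling and renaming, it is then the only linear sufficient extension with the fewest variables.*

*Proof.* See Appendix A.4.

By the last item, nonlinear aggregates never give a smaller sufficient extension of a linear model. Nonlinear models, however, behave differently from linear ones.

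**Example 1 (Nonlinear Aggregation).** Let $X_1,X_2,X_3$ be roots, and let $X_4$ and $X_5$ be the provided variables.

*(a.)* Put $h=X_1X_2+X_1X_3+X_2X_3$, $X_4=h+E_4$ and $X_5=X_4+\sin h+E_5$. The coarsest extension adds the single variable $h$. Yet no pair of roots can form a relevant set: for instance, the ratio $\partial_1h/\partial_2h$ depends on $x_3$. Pairwise merging therefore cannot find $\tau^*$.

*(b.)* Put $X_4=X_1+X_2X_3+E_4$ and $X_5=X_1+X_2X_3+X_3+E_5$. The effects of $X_1$ and $X_2$ on $(X_4,X_5)$ are $(1,1)$ and $x_3(1,1)$, which are collinear at every point. They still cannot be aggregated. Their ratio depends on $X_3$, whose effect $(x_2,x_2+1)$ has another direction. Pointwise collinearity is therefore not enough.

### 3.1 Schemes

We treat graphs, linear models and nonlinear models with one algebraic object. Let $\mathbb K$ be a field, or the Boolean semiring $\mathbb B=\{0,1\}$ with $1+1=1$. An *input* is a strictly upper triangular matrix $W\in\mathbb K^{d\times d}$ together with a matrix $T^0\in\mathbb K^{d\times\mathbf Y}$ whose columns are non-zero and have disjoint supports. We use three inputs.

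| Setting | $\mathbb K$ | $w_{il}$ | Column $Y$ of $T^0$ |
|---|---|---|---|
| Graphical | $\mathbb B$ | $1$ if $i\to l$ | indicator of $R_Y$ |
| Linear | $\mathbb R$ | edge coefficient | coefficients of $\tau_Y$ |
| Analytic | $\mathbb F$ | $\partial_if_l(x_{\mathrm{Pa}(l)},\varepsilon_l(x))$ | $\nabla\tau_Y$ |

Here $\mathbb F$ is the field of quotients of real analytic functions on $\mathbb R^d$. A non-zero element of $\mathbb F$ is defined and non-zero outside a closed null set.

We write $A_l$ for a row of a matrix, $A_{:,Y}$ for a column, and $\mathbf 1_Y$ for a unit row vector. The vector $a^{-Y}$ is $a$ with entry $Y$ set to zero. The relation $a\propto b$ means that $a=tb$ for some $t\ne0$.

**Definition 6 (Scheme).** A *scheme* on $\mathbf Y'\supseteq\mathbf Y$ consists of matrices $T,S\in\mathbb K^{d\times\mathbf Y'}$ and $M\in\mathbb K^{\mathbf Y'\times\mathbf Y'}$. The matrix $T$ extends $T^0$ and has no zero column. The matrix $M$ has zero diagonal, and its rows are denoted $m_Y$. For every $l$, there must be $Y\in\mathbf Y'$ and $t_l,c_l\in\mathbb K$ with

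$$T_l=t_l\mathbf 1_Y,\qquad a_l:=(WS)_l=t_l\,m_Y+c_l\mathbf 1_Y,\qquad S_l=(t_l+c_l)\mathbf 1_Y.\tag{2}$$

The relevant set of $Y$ is $R_Y=\operatorname{supp}T_{:,Y}$, its block is $B_Y=R_Y\cup\operatorname{supp}S_{:,Y}$, and its children are the elements of $\operatorname{supp}m_Y$.

The row $a_l$ records the effect that $X_l$ has on each abstract variable through its children. Equation 2 says that $X_l$ affects other blocks only through its own abstract variable. Over a field, it is equivalent to

$$T(I-M)=(I-W)S\tag{3}$$

together with disjointness of the blocks. Equation 3 is a rearrangement of the linear consistency equation of Massidda et al. (2024, 2026).

We may *rescale* a scheme to $(TD,SD,D^{-1}MD)$, where $D$ is invertible, diagonal and equal to one on $\mathbf Y$. This preserves Equation 2 and all supports.

**Lemma 7 (Acyclicity).** *Let $\mathrm{last}(Y)=\max R_Y$. In any scheme, $S_{lY}\neq0$ implies $l\le\mathrm{last}(Y)$, and $m_{YQ}\ne0$ implies $\mathrm{last}(Y)<\mathrm{last}(Q)$.*

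*Proof.* See Appendix A.1.

Example 1(b) shows that a scheme over $\mathbb F$ need not come from an extension. The missing requirement is the separability condition of Leontief (1947).

**Definition 8 (Local Scheme).** A scheme over $\mathbb F$ is *local* if $\partial_i(t_l/t_{l'})=0$ for every $Y$, all $l,l'\in R_Y$ and all $i\notin R_Y$.

**Proposition 9 (Extensions as Schemes).**

1. *The gradients of a sufficient extension form the matrix $T$ of a local scheme.*
2. *If every new variable of a local scheme has a child, then after rescaling the columns of $T$ are the gradients of a sufficient extension. This extension has the relevant sets, blocks and graph of the scheme.*
3. *A family $R'\supseteq R$ is graphically sufficient and consistent if and only if it is the family of relevant sets of a Boolean scheme. In that case $M$ is the adjacency matrix of the induced graph.*

*Proof.* See Appendix A.2.

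The second item carries the analytic difficulty. It turns a differential identity into real-valued abstract variables that satisfy Equation 1 everywhere, including at critical points and across disconnected level sets.

## 4 Computing Coarsest Sufficient Extensions

We first find the coarsest scheme while ignoring locality. To enforce locality later, we allow a colouring $\kappa$ of the low-level variables. A scheme *respects* $\kappa$ if each new relevant set has a single colour, which we then call the colour of its variable.

**Definition 10 (Reduced Scheme).** A scheme that respects $\kappa$ is *reduced* if every new variable has at least two children, and no two distinct new variables $P,Q$ of the same colour satisfy $m_P^{-Q}\propto m_Q$.

Algorithm 1 builds a reduced scheme in one pass from the sinks to the roots. Whenever it creates a variable, all stored rows receive a zero in the new column.

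> **Algorithm 1: Sweep**$(W,T^0,\kappa)$
>
> For $l=d,\dots,1$, perform the following steps. Then return $(T,S,M)$.
>
> 1. Set $a\gets\sum_{j>l}w_{lj}S_j$.
> 2. If $l$ is relevant to a provided $Y$, set $t\gets T^0_{lY}$. If $m_Y$ is unset, set $m_Y\gets a^{-Y}/t$. If $a^{-Y}\ne t\,m_Y$, return $\bot$.
> 3. Otherwise, if $a$ has at most one non-zero entry, set $T_l\gets0$ and $S_l\gets a$, and move to the next $l$.
> 4. Otherwise, if an existing new variable $Y$ of colour $\kappa(l)$ has $a^{-Y}=t\,m_Y$ for some $t\neq0$, select this $Y$ and $t$.
> 5. Otherwise, create a new variable $Y$ of colour $\kappa(l)$, with $m_Y\gets a$ and $t\gets1$.
> 6. Set $T_l\gets t\mathbf 1_Y$ and $S_l\gets(t+a_Y)\mathbf 1_Y$.

**Effects (l. 1).** When the sweep reaches $l$, it has already placed every descendant of $l$. Thus $a$ contains the effects of $X_l$ on new variables as well as on provided ones. The composed abstraction matrix of **dataRSE** omits the effects on variables not yet added, which is why that algorithm needs non-collinearity.

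**Placement (ll. 2–6).** A member of a provided relevant set is only checked. A variable that affects at most one block stays non-relevant. Any other variable joins a compatible new variable or opens one. The test in line 4 ignores entry $Y$, since paths inside a block are allowed.

**Theorem 11 (Sweep Correctness).** *Sweep returns $\bot$ if and only if no scheme respects $\kappa$. Otherwise it returns the reduced scheme $(T,S,M)$, which is unique up to rescaling and renaming. Every scheme $(T',S',M')$ that respects $\kappa$ satisfies*

$$T=T'\rho,$$

*where $\rho$ has no zero column, has at most one non-zero entry in each row, and has $\rho_{:,Y}=\mathbf 1_Y^\top$ for provided $Y$. Over $\mathbb B$ or $\mathbb R$, Sweep takes $O((d+k)\log d)$ arithmetic operations and comparisons.*

*Proof.* See Appendix A.3.

### 4.1 Enforcing Locality

By Example 1(a), we cannot reach the coarsest local scheme by pairwise merges. **CSE** starts instead from a scheme that may be too coarse. It then separates only those variables that no local scheme can aggregate.

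> **Algorithm 2: Coarsest Sufficient Extender (CSE)**
>
> 1. Give all low-level variables the same colour.
> 2. Run Sweep over $\mathbb F$. If it returns $\bot$, return $\bot$.
> 3. For each new $Y$, divide $R_Y$ into classes, where $l\approx l'$ if $\partial_i(t_l/t_{l'})=0$ for all $i\notin R_Y$.
> 4. If every new $R_Y$ is a single class, return the scheme.
> 5. Give each class its own fresh colour, keep the colours of all other variables, and go to line 2.

**Theorem 12 (CSE Correctness and Complexity).** *CSE returns $\bot$ if and only if there is no sufficient extension. Otherwise, after at most $d$ sweeps, it returns the relevant sets, blocks, graph and gradient directions of $\tau^*$.*

*For almost every $x^\circ\in\mathbb R^d$, all its decisions can be made from the first and second derivatives of the mechanisms and of the provided functions at $x^\circ$ and $\varepsilon(x^\circ)$. This takes $O(d^2(d+k)\log d)$ real operations. In the linear case one sweep over $\mathbb R$ suffices, and it also returns the coefficients of $\tau^*$ and of its abstract model.*

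*Proof.* See Appendix A.4.

### 4.2 Minimal Sufficient Extensions

Over $\mathbb B$, Sweep uses the same information as **RSE**.

**Theorem 13 (Coarsest MiSE).** *Run Sweep over $\mathbb B$ with one colour.*

1. *It returns $\bot$ if and only if the **MiSE** is empty. Otherwise it returns the unique member with the fewest relevant sets. Each of these sets is a union of relevant sets of any other member.*
2. *Deciding whether the **MiSE** has at least two members is NP-complete, even with three provided variables. Unless P = NP, no algorithm lists the **MiSE** in time polynomial in the combined size of input and output.*

*Proof.* See Appendix A.5.

The same graphical class governs nonlinear models. We say that a scheme has *no cancellations* if $a_{lY}\neq0$ whenever $l$ has a child in $B_Y$. Over $\mathbb F$, this only excludes effects that cancel identically in $x$.

**Corollary 14 (Nonlinear Graphical Conditions).** *If the scheme returned by CSE has no cancellations, then the relevant sets of $\tau^*$ belong to the **MiSE**, and its graph is the induced graph.*

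*Proof.* See Appendix A.6.

## 5 Data-Driven Recovery

We now compare our result with the guarantee for **dataRSE**. That guarantee concerns a linear sufficient extension with relevant sets $R'$ in the **MiSE**. Under the faithfulness assumptions of Massidda et al. (2026), its coefficient matrix $M$ is supported exactly on the induced graph.

For an intermediate family $R\subseteq R''\subsetneq R'$, let $V$ be the union of the target sets of size at least two. Let $Z$ contain the variables that have at least two targets and a child with exactly one target. Their non-collinearity condition requires that, for every such $R''$,

$$m_{P,V}\not\propto m_{Q,V}\quad\text{for all distinct }P,Q\text{ outside }R''\text{ with }\mathrm{Ch}(Q)\subseteq V\text{ and }R'_P\subseteq Z.\tag{4}$$

They state it for graphically consistent but insufficient $R''$. Every intermediate family qualifies, by minimality and their Appendix G.2.

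**Proposition 15 (Non-Collinear Extensions).** *An extension as above that satisfies Equation 4 equals $\tau^*$, up to scaling and renaming.*

*Proof.* See Appendix A.7.

Theorem 5 therefore implies their uniqueness statement, and it shows that their extension is optimal. The converse of Proposition 15 fails.

**Example 2 (Failure of dataRSE).** Let $X_1,X_2$ be roots, let $X_5$ and $X_6$ be provided, and put

$$X_3=X_2+E_3,\qquad X_4=X_1+E_4,\qquad X_5=X_1+X_2+X_3+X_4+E_5,$$
$$X_6=X_1+2X_2+X_3+2X_4+X_5+E_6.$$

With exact regression, **dataRSE** groups the confounders by their direct effects on $(X_5,X_6)$, which gives $\{X_1,X_3\}$ and $\{X_2,X_4\}$. Each group has an edge into the other, so the algorithm discards both and returns $\bot$. Sweep makes each confounder its own variable. This extension is consistent and belongs to the **MiSE**.

To work from samples, we write **CSE** as a program made of arithmetic operations and zero tests, scanning the candidates in line 4 of Sweep in order of creation. We then run it on estimated inputs and replace each test $q=0$ by $|q|\le\lambda_n$. We call this variant **dataCSE**.

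**Theorem 16 (dataCSE Consistency).** *Let $\mathcal L$ be a linear ANM with finite non-zero noise variances, and let the provided variables be linear. Estimate $W$ from $n$ independent samples by least squares of each variable on its parents, with an intercept. Let $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.*

*With probability tending to one, dataCSE correctly decides whether a sufficient extension exists and, if one does, returns the relevant sets, blocks and graph of $\tau^*$. The errors in $T$ and $M$ are $O_P(n^{-1/2})$.*

*For analytic models and almost every $x^\circ$, the statement on existence and structure holds whenever $\lambda_n\to0$ and the derivatives in Theorem 12 are estimated with error $o_P(\lambda_n)$.*

*Proof.* See Appendix A.8.

## 6 Related Work

The closest work is Massidda et al. (2026). We take from it the extension problem and the observation that aggregated variables must have collinear effects. Blocks, graphical consistency and the linear consistency equation originate in Massidda et al. (2024). Table 1 compares the guarantees.

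| Method | Model | Further conditions | Guarantee |
|---|---|---|---|
| **RSE** | graph | none | lists the **MiSE** by searching over partitions |
| **dataRSE** | linear | faithfulness, non-collinearity, exact regression | recovers the non-collinear extension |
| Sweep (ours) | graph | none | smallest member of the **MiSE** in near-linear time |
| **CSE**, **dataCSE** (ours) | linear | none | existence and coarsest extension in near-linear time; consistency from samples |
| **CSE** (ours) | analytic | Assumption 1 | existence and structure of the coarsest extension in polynomial time |

*Table 1: Guarantees for completing a partial abstraction. All methods use the low-level graph.*

Other recent work asks different questions. Fan and Zhang (2026) characterize when a nonlinear abstraction has disjoint relevant sets. Saulus et al. (2026) identify latent factors of low-rank graphs under anchor assumptions. Kekić et al. (2024) learn causes of a known target under a fixed abstract graph. Cluster DAGs (Anand et al., 2023) group variables without compressing their values. To our knowledge, no earlier work establishes a coarsest sufficient extension, even for linear models.

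Several of our tools have classical sources. Merging nodes with equal signatures from the sinks upward is how decision diagrams (Bryant, 1986) and acyclic automata (Revuz, 1992) are minimized. Constrained lumping finds the smallest linear reduction of a differential equation that preserves given observables (Ovchinnikov et al., 2021), and Jiménez-Pastor et al. (2022) compute it from Jacobians at random points. Those reductions do not require disjoint supports or separate noise terms. Locality comes from the theory of functional separability (Leontief, 1947; Gorman, 1968). Lemma 19 is an analytic counterpart of the generalized Lüroth theorem (Igusa, 1951). We prove it for completeness and do not claim it as new.

## 7 Conclusion

A partial abstraction of an analytic model has either no sufficient extension or a coarsest one. We can decide which case holds, and find the structure of that extension, in polynomial time. For analytic mechanisms, this answers the question of Massidda et al. (2026) about nonlinear models. For linear models, it removes their non-collinearity and exact regression assumptions.

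Our results are theoretical and have limits. We still assume that the low-level graph is known, and Assumption 1 excludes piecewise linear mechanisms. In the nonlinear case, **CSE** returns the structure and gradient directions of $\tau^*$ rather than closed forms for its functions. The guarantee of Theorem 16 holds for each fixed model and is not uniform over models.

## Appendix A. Proofs

The auxiliary Lemmas 17–20 are in Appendix B. We use the following consequences of Assumption 1.

Differentiating $x_l=f_l(x_{\mathrm{Pa}(l)},\varepsilon_l(x))$ shows that column $l$ of $I-W$ is a nowhere-zero multiple of $\nabla\varepsilon_l$. For any set $B$, the map

$$\Gamma_B(x)=(x_{-B},\varepsilon_B(x))$$

is an analytic diffeomorphism of $\mathbb R^d$, because its inverse solves the equations of $B$ in topological order. In particular, the unit vectors indexed outside $B$ and the gradients $\nabla\varepsilon_l$, $l\in B$, form a basis at every point, and hence over $\mathbb F$.

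### A.1 Lemma 7

Let $l$ be the largest index with $S_{lY}\ne0$. Since $W$ is strictly upper triangular, $a_{lY}=0$. Equation 2 gives $c_l=0$ and $t_l\neq0$, so $l\in R_Y$. This proves the first claim.

If $m_{YQ}\ne0$ and $l=\mathrm{last}(Y)$, then $a_{lQ}=t_lm_{YQ}\ne0$. Hence $S_{jQ}\ne0$ for some $j>l$, and $l<j\le\mathrm{last}(Q)$. ∎

### A.2 Proposition 9

**From extensions to schemes.** Fix $Y$ and put $q=(\tau_{\mathrm{Pa}(Y)},\varepsilon_{B_Y})$. By Lemma 17, $\tau_Y$ is constant on the fibres of $q$. The gradients of the parents have disjoint supports outside $B_Y$. Hence $q$ is a submersion on the dense open set where none of them vanishes. On that set, $\nabla\tau_Y$ lies in the span of the gradients of the components of $q$.

This is a condition on analytic minors, so it also holds over $\mathbb F$:

$$\nabla\tau_Y=\sum_{P\in\mathrm{Pa}(Y)}m_{PY}\nabla\tau_P+\sum_{l\in B_Y}S_{lY}(I-W)_{:,l}.\tag{5}$$

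Setting all other entries to zero gives Equation 3 with disjoint blocks. The scheme is local because $\nabla\tau_Y$ depends only on $x_{R_Y}$.

**From schemes to extensions.** We proceed in four steps.

*Step 1: each column has a representative in its own variables.* Fix $P$ and write $x=(r,z)$ with $r=x_{R_P}$. Clear denominators, so that $T_{:,P}$ is proportional to a vector of analytic functions $\tilde t_l$. Choose $l_0\in R_P$ and a point $(r_0,z_0)$ where $\tilde t_{l_0}\ne0$. Put $u_l(r)=\tilde t_l(r,z_0)$.

By locality, $\tilde t_l/\tilde t_{l_0}$ does not depend on $z$ in a box around that point. So $\tilde t_lu_{l_0}=\tilde t_{l_0}u_l$ in the box, and hence everywhere. Thus $T_{:,P}\propto u$, where $u$ is analytic and depends only on $r$. For provided $P$, we take $u=\nabla\tau_P$.

*Step 2: derivatives of the mechanism of a child.* Suppose that $T_{:,Y}=\nabla\tau_Y$ for an analytic function $\tau_Y$, and write $\tau_Y=\phi_Y\circ\Gamma_{B_Y}$. Column $Y$ of Equation 3 has the form of Equation 5. Comparing it with the chain rule, in the basis associated with $\Gamma_{B_Y}$, gives for $l\notin B_Y$

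$$(\partial_l\phi_Y)\circ\Gamma_{B_Y}=\begin{cases}t_l\,m_{PY}&\text{if }l\in R_P,\\0&\text{if }l\text{ is not relevant.}\end{cases}\tag{6}$$

So $\phi_Y$ depends only on $e_{B_Y}$ and on the relevant variables of the parents of $Y$.

Let $P$ be a parent, with $u$ as in Step 1. The map $\Gamma_{B_Y}$ leaves $x_{R_P}$ unchanged, so Equation 6 gives $u_{l'}\partial_l\phi_Y=u_l\partial_{l'}\phi_Y$ identically, for all $l,l'\in R_P$. A *$P$-section* of $\phi_Y$ is a function of $x_{R_P}$ obtained by fixing all other arguments. Every $P$-section therefore has gradient parallel to $u$, and at least one is non-constant.

*Step 3: construction of the new variables.* We treat the new variables $P$ in decreasing order of $\mathrm{last}(P)$. By Lemma 7, Step 2 already applies to every child of $P$.

We use Theorem 2 of Sontag (2002). It implies that, for analytic $\beta:\mathbb R^p\times\mathbb R^s\to\mathbb R$, there are points $z_1,\dots,z_{2p+1}$ with the following property: if $\beta(r,z_i)=\beta(r',z_i)$ for all $i$, then $\beta(r,z)=\beta(r',z)$ for all $z$.

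Apply this to $\phi_Y$ for each child $Y$ of $P$, and collect the finitely many selected $P$-sections into a map $\Psi$. Every $P$-section of every child is constant on the fibres of $\Psi$. Since $P$ has a child, $\Psi$ is non-constant. Its Jacobian has rank at most one where $u\ne0$, and hence everywhere.

Lemma 19 gives $\Psi=\gamma\circ\tau_P$ with $\gamma$ and $\tau_P$ analytic. Differentiating a non-constant component of $\Psi$ shows that $\nabla\tau_P\propto u$ over $\mathbb F$. We rescale so that $T_{:,P}=\nabla\tau_P$, and continue.

*Step 4: the abstract model.* For every edge $P\to Y$, the $P$-sections of $\phi_Y$ are constant on the fibres of $\tau_P$. This follows from Step 3 if $P$ is new, and from Step 2 and Lemma 18 if $P$ is provided. Changing one parent at a time, we obtain

$$\phi_Y=g_Y(\tau_{\mathrm{Pa}(Y)},e_{B_Y})$$

for a function $g_Y$ on the product of the ranges of the parents and $\mathbb R^{B_Y}$. It is Borel measurable, since the preimage of a closed set is a continuous image of a closed subset of $\mathbb R^d$ and is therefore $\sigma$-compact. The graph is acyclic by Lemma 7, and Lemma 17 gives Equation 1.

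**Boolean schemes.** Given $R'$, let $T$ be its indicator matrix, and let $S_l$ indicate the targets of $l$. By downward induction, $S$ is the only Boolean matrix with $S_l=\mathbf 1_Y$ for $l\in R'_Y$ and $S_l=(WS)_l$ for non-relevant $l$. Any Boolean scheme with relevant sets $R'$ obeys this recursion, so it has this matrix $S$.

Moreover, $(WS)_{lQ}=1$ exactly when $l$ has an $R'$-direct path to $R'_Q$. For non-relevant $l$, Equation 2 therefore says that $l$ has at most one target. For $l\in R'_Y$, it says that the other relevant sets reached by $l$ are given by a row $m_Y$ that does not depend on $l$. These two conditions are graphical sufficiency and graphical consistency. ∎

### A.3 Theorem 11

**Step 1: any output is a reduced scheme.** The rows $S_j$ with $j>l$ are final when $l$ is processed, so $a=a_l$. Each case of the algorithm then ensures Equation 2. The output respects $\kappa$, and line 5 only creates variables with at least two children.

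Let $P,Q$ be new variables of the same colour, with $P$ created after $Q$. The test in line 4 failed when $P$ was created, so $m_P^{-Q}\not\propto m_Q$. Suppose that $m_Q^{-P}\propto m_P$. Since $P$ did not exist when $Q$ was created, $m_{QP}=0$, and so $m_Q\propto m_P$. As $m_{QQ}=0$, this gives $m_{PQ}=0$. Then $m_P^{-Q}\propto m_Q$, a contradiction.

**Step 2: any reduced scheme is the output.** Take a reduced scheme and rescale it so that $t_{\mathrm{last}(Y)}=1$ for every new $Y$. It remains reduced. We show by downward induction that Sweep reproduces its rows, and that it sets $m_Y$ at step $\mathrm{last}(Y)$. At step $l$, the inductive hypothesis gives $a=a_l$.

If $l$ is relevant to a provided variable, Equation 2 shows that line 2 sets or confirms the correct row of $M$. If $l$ is not relevant, Equation 2 shows that line 3 applies.

Now let $l\in R_Y$ with $Y$ new. Then $a^{-Y}=t_lm_Y$ has at least two non-zero entries, so line 3 does not apply. Suppose that a variable $Q\ne Y$ passes the test in line 4. Then $Q$ has the colour of $Y$, and

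$$a^{-Y}\propto m_Y,\qquad a^{-Q}\propto m_Q.$$

By Lemma 7, $m_{QY}=0$ or $m_{YQ}=0$, so $a_Y=0$ or $a_Q=0$. In the first case $m_Y^{-Q}\propto m_Q$, and in the second $m_Q^{-Y}\propto m_Y$. Both contradict reducedness, so only $Y$ can pass.

If $l<\mathrm{last}(Y)$, then $Y$ exists already and passes with $t=t_l$. If $l=\mathrm{last}(Y)$, then $a_Y=0$ by Lemma 7, and line 5 creates $Y$ with the correct row $m_Y=a$. In each relevant case, line 6 agrees with Equation 2.

**Step 3: any scheme can be reduced.** Let $(T',S',M')$ be a scheme on $\mathbf Y'$ that respects $\kappa$. We regard its abstract model as a new input. Order $\mathbf Y'$ by $\mathrm{last}$, so that $M'$ is strictly upper triangular. Represent each provided variable by its own unit column, and let the new variables keep their colours.

On this input every provided relevant set is a singleton, so Sweep cannot return $\bot$. By Step 1, it returns a reduced scheme $(\rho,\sigma,M)$. We claim that

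$$(T'\rho,\;S'\sigma,\;M)$$

is a scheme for the original input. Let $(P,t',c')$ witness Equation 2 for row $l$ of the first scheme, and let $(Y,t'',c'')$ witness it for row $P$ of the second. Then

$$\begin{aligned}(T'\rho)_l&=t't''\,\mathbf 1_Y,\\ (WS'\sigma)_l&=t'(M'\sigma)_P+c'\sigma_P=t't''\,m_Y+(t'c''+c't''+c'c'')\,\mathbf 1_Y,\\ (S'\sigma)_l&=(t'+c')(t''+c'')\,\mathbf 1_Y.\end{aligned}$$

This is Equation 2 with $t_l=t't''$ and $c_l=t'c''+c't''+c'c''$. The calculation uses no subtraction, so it is valid over $\mathbb B$.

The matrix $T'\rho$ extends $T^0$ and has no zero column. Each of its new relevant sets is a union of new sets $R'_P$ of one colour. Reducedness depends only on $M$ and the colours, so the composite scheme is reduced.

**Conclusion.** If some scheme respects $\kappa$, Step 3 gives a reduced one, and Step 2 shows that Sweep returns it. Absorbing the rescaling and renaming into $\rho$ gives $T=T'\rho$. If no scheme respects $\kappa$, Step 1 forces the output $\bot$. Step 2 also gives uniqueness.

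**Running time.** Let $l$ have $k_l$ children. Each row of $S$ has at most one non-zero entry, so $a$ is a sparse vector that can be computed and sorted in $O((1+k_l)\log d)$ operations.

Line 4 has two kinds of candidates. Those with $a_Y=0$ satisfy $m_Y\propto a$. We find one by a lookup in a balanced search tree, keyed by the colour and by the row scaled to have leading entry one. If a candidate has $a_Y\ne0$, then all other elements of $\operatorname{supp}a$ are children of $Y$ and were first met before $Y$. So $Y$ is the element of $\operatorname{supp}a$ with the smallest value of $\mathrm{last}$, and one comparison of rows suffices. The lookup, this comparison and line 2 each cost $O((1+k_l)\log d)$. Summing over $l$ gives the bound. ∎

### A.4 Theorems 5 and 12

**Invariant.** We claim that every local scheme respects the colouring at every round of CSE. This is clear at the start. Let $(T',S',M')$ be local and respect the current colouring. By Theorem 11, the sweep succeeds and $T=T'\rho$. Let $P$ be a new variable of the local scheme.

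If row $P$ of $\rho$ is zero, then no member of $R'_P$ is relevant in the output, and all of them keep their common colour.

Otherwise $\rho_{PY}\ne0$ for one variable $Y$, which is new. Then $R'_P\subseteq R_Y$, and $t_l/t_{l'}=t'_l/t'_{l'}$ for $l,l'\in R'_P$. By locality, this ratio has zero derivative in every variable outside $R'_P$, and so in every variable outside $R_Y$. Thus $R'_P$ lies in one class and receives one colour. This proves the claim.

**Termination.** The relation $\approx$ is an equivalence, since it says that the vectors $(\partial_it_l/t_l)_{i\notin R_Y}$ coincide. Each class lies in a set of one colour, so line 5 refines the colouring. The refinement is strict whenever line 5 is reached. Hence there are at most $d$ sweeps.

**Existence.** If a sufficient extension exists, Proposition 9(1) gives a local scheme, and the invariant rules out $\bot$. Conversely, a scheme returned in line 4 is local, and each of its new variables has a child. Proposition 9(2) turns it into a sufficient extension, which we call $\tau^*$.

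**Coarseness.** Let $\tau'$ be any sufficient extension. By Proposition 9(1), the invariant and Theorem 11, after rescaling $\rho$ we have

$$\nabla\tau^*_Y=\sum_{P\in C_Y}\rho_{PY}\nabla\tau'_P,\qquad C_Y=\operatorname{supp}\rho_{:,Y}.$$

The sets $C_Y$ are non-empty and pairwise disjoint. The gradients on the right have disjoint supports, so $R^*_Y=\bigcup_{P\in C_Y}R'_P$. By continuity, the gradient of $\tau^*_Y$ in the variables $R'_P$ is everywhere parallel to $\nabla\tau'_P$.

At almost every point, no $\nabla\tau'_P$ vanishes. Near such a point, complete each $\tau'_P$ to a coordinate system on $\mathbb R^{R'_P}$. The derivatives of $\tau^*_Y$ in the added coordinates vanish, so $\tau^*_Y$ is locally a function of $(\tau'_P)_{P\in C_Y}$. If the $\tau'_P$ have no critical points, Lemma 18, applied to one $P$ at a time, makes this global.

**Uniqueness.** Since the $C_Y$ are disjoint and non-empty, $|\mathbf Y^*|\le|\mathbf Y'|$. Equality forces them to be singletons that cover $\mathbf Y'$. This gives equal relevant sets and parallel gradients.

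**The linear case.** If $W$ and $T^0$ are constant, the first sweep stays in $\mathbb R$, so its output is local. Since $\varepsilon(x)=x(I-W)$, Equation 3 gives $xT=(xT)M+\varepsilon(x)S$. By Lemma 17, we may take $\tau^*(x)=xT$ with the abstract model $y=yM+eS$. A linear extension with equally many variables has constant gradients parallel to these, so it differs only by scale.

**Evaluation at one point.** The run over $\mathbb F$ computes finitely many elements, including the normalized rows and the logarithmic derivatives $\partial_it_l/t_l$. For almost every $x^\circ$, all of them are analytic near $x^\circ$, the non-zero ones do not vanish there, and distinct ones have distinct values there. Values at $x^\circ$ then decide every equality test correctly, and they provide an order for searching and sorting.

We store each element used by Sweep as its value and gradient at $x^\circ$. For the entries of $W$ and $T^0$, these follow from the stated derivatives by the chain rule. Each field operation then costs $O(d)$, so a sweep costs $O(d(d+k)\log d)$. Line 3 of CSE sorts at most $d$ vectors of length at most $d$, at a cost of $O(d^2\log d)$. Each sweep starts again from $W$ and $T^0$, so no higher derivatives arise. There are at most $d$ rounds, which gives the bound. ∎

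### A.5 Theorem 13

**The coarsest member.** By Proposition 9(3) and Theorem 11, the output $\bot$ means that there is no graphically sufficient and consistent family. Any other output is reduced, so it belongs to the **MiSE** by Lemma 20. For any other member, $T=T'\rho$ expresses each output set as a union of its sets. Hence that member has at least as many sets. If it has equally many, $\rho$ is a permutation matrix and the two families coincide.

**Hardness.** By Lemma 20, membership in the **MiSE** can be checked in polynomial time, so the problem is in NP.

We reduce from Set Splitting, which is NP-complete (Garey and Johnson, 1979, problem SP4). Given a non-empty collection $\mathcal A$ of non-empty subsets of a finite set $U$, it asks whether $U$ has a partition into two classes that both meet every $A\in\mathcal A$. Adding $U$ to $\mathcal A$ does not change the answer, so we assume $U\in\mathcal A$.

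Create nodes $o_1,o_2$, a node $z_u$ for each $u\in U$, and a node $p_A$ for each $A\in\mathcal A$. Add the edges $z_u\to o_1$ and $z_u\to o_2$ for all $u$, and $p_A\to z_u$ for $u\in A$. The provided sets are $\{o_1\}$, $\{o_2\}$ and $\{p_A:A\in\mathcal A\}$. This family is graphically consistent.

In a graphically sufficient extension every $z_u$ is relevant, so the new sets form a partition of $U$. Each class has two children, and all its members reach both. The node $p_A$ directly reaches exactly the classes that meet $A$, and $p_U$ reaches them all. By Lemma 20, the **MiSE** therefore consists of the partitions in which every class meets every $A\in\mathcal A$.

The partition with one class always qualifies. If another one qualifies, merging all but one of its classes gives a splitting. Conversely, a splitting is a second member.

Finally, suppose that an algorithm lists the **MiSE** in output-polynomial time. Run it for the time it is allowed on an output with one member. It halts with one member exactly when there is no splitting, so P = NP. ∎

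### A.6 Corollary 14

Let $\bar T$ and $\bar M$ indicate the supports of $T$ and $M$. Let $\bar S$ indicate the blocks, and let $\bar W$ be the adjacency matrix. The Boolean entry $(\bar W\bar S)_{lY}$ is one exactly when $l$ has a child in $B_Y$. Without cancellations, this happens exactly when $a_{lY}\ne0$.

If $(Y,t_l,c_l)$ witnesses Equation 2, then $l\in B_Y$ exactly when $t_l\neq0$ or $c_l\ne0$. Hence $(\bar T,\bar S,\bar M)$ satisfies Equation 2 over $\mathbb B$, with $t_l$ and $c_l$ replaced by their indicators. Every new variable has at least two children, so Proposition 9(3) and Lemma 20 give the result. ∎

### A.7 Proposition 15

By Lemma 17, the coefficients of the extension satisfy Equation 3, so they form a real scheme. By Theorem 11, it suffices to show that this scheme is reduced for the constant colouring. By Lemma 20, every new variable has at least two children.

Suppose that $m_P^{-Q}\propto m_Q$ for distinct new $P,Q$. Every child of $Q$ is then a child of $P$. By acyclicity, $P$ is not a descendant of $Q$. Let $R''$ consist of the provided sets and the relevant sets of the proper descendants of $Q$. It omits both $P$ and $Q$.

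Let $l\in R'_P$ and let $C$ be a child of $Q$. Graphical consistency gives an $R'$-direct path from $l$ to $R'_C$, and this path is also $R''$-direct. So, under $R''$, the targets of $l$ include all children of $Q$, of which there are at least two. Hence $\mathrm{Ch}(Q)\subseteq V$.

The second node of this path has the single target $C$ under $R'$. Since $R'_C$ is retained, it also has the single target $C$ under $R''$. Hence $l\in Z$, and so $R'_P\subseteq Z$. Finally $Q\notin V$, so $m_{P,V}\propto m_{Q,V}$. This contradicts Equation 4. ∎

### A.8 Theorem 16

Let $\theta$ be the true numerical input and $\hat\theta$ its estimate. Follow the branches taken by the exact program on $\theta$. The tested quantities $q_1,\dots,q_N$ and the numerical outputs are rational functions of the input, with all divisions defined at $\theta$. They therefore share a Lipschitz constant $L$ on a neighbourhood of $\theta$. Let $\delta>0$ be a lower bound on the non-zero values $|q_i(\theta)|$.

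Suppose that $\hat\theta$ lies in this neighbourhood and that

$$L\|\hat\theta-\theta\|\le\lambda_n<\delta/2.$$

Then $|q_i(\hat\theta)|\le\lambda_n$ if and only if $q_i(\theta)=0$. By induction on the tests, dataCSE takes the same branches as the exact program. This includes the tests that read off supports. It thus returns the same structure, with numerical error at most $L\|\hat\theta-\theta\|$. If $\lambda_n\to0$ and $\|\hat\theta-\theta\|=o_P(\lambda_n)$, these conditions hold with probability tending to one.

In a linear ANM, each noise term is independent of the parents, whose covariance matrix is finite and non-singular. Their products with the noise term have finite variance by independence. The law of large numbers and the central limit theorem give $\|\hat W-W\|=O_P(n^{-1/2})$, which is $o_P(\lambda_n)$. ∎

## Appendix B. Additional Theoretical Results

**Lemma 17 (Observational Form).** *Given disjoint blocks $B_Y\supseteq R_Y$ and an acyclic model $\mathcal H$, Equation 1 holds if and only if*

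$$\tau_Y(x)=g_Y\big(\tau_{\mathrm{Pa}(Y)}(x),\varepsilon_{B_Y}(x)\big)\quad\text{for all }Y\text{ and all }x\in\mathbb R^d.$$

*Proof.* For necessity, take $J=\emptyset$ and $e=\varepsilon(x)$.

For sufficiency, let $x=\mathcal L^{\mathrm{do}(R_J\gets v)}(e)$. Then $\varepsilon_l(x)=e_l$ for all $l\notin R_J$. If $Y\notin J$, the block $B_Y$ is disjoint from $R_J$, so $\tau(x)$ satisfies the equation of $Y$ with noise $e$. If $Y\in J$, then $\tau_Y(x)=\tau_Y(v)$. Hence $\tau(x)$ is the unique solution of the intervened abstract model. ∎

**Lemma 18 (Global Dependence).** *Let $\tau,\psi:\mathbb R^p\to\mathbb R$ be analytic with everywhere parallel gradients. If $\tau$ has no critical points, then $\psi$ is a function of $\tau$.*

*Proof.* Near each $x$, using $\tau$ as a coordinate gives $\psi=g_x\circ\tau$ for a unique analytic germ $g_x$ at $\tau(x)$. Let $G_x$ be its analytic extension to the largest possible open interval. This is well defined by the identity theorem.

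For $x'$ near $x$, the germ $g_{x'}$ is the germ of $G_x$ at $\tau(x')$, so $G_{x'}=G_x$. The map $x\mapsto G_x$ is thus locally constant, and hence constant. Its value $G$ satisfies $\psi=G\circ\tau$. ∎

**Lemma 19 (Scalar Factorization).** *Let $\Psi:\mathbb R^p\to\mathbb R^r$ be analytic and non-constant, with Jacobian of rank at most one everywhere. Then $\Psi=\gamma\circ\tau$ for analytic maps $\tau:\mathbb R^p\to\mathbb R$ and $\gamma:\mathbb R\to\mathbb R^r$.*

*Proof.* We use two classical facts.

*(F1)* The image of a non-constant holomorphic germ $(\mathbb C,0)\to(\mathbb C^r,y)$ is an irreducible germ of an analytic curve, called a *branch* at $y$. Each branch has an injective holomorphic parametrization $\nu$, unique up to a biholomorphic change of parameter. The inverse of $\nu$ is continuous, and it is holomorphic away from $y$. Distinct branches at $y$ meet, near $y$, only at $y$ (Chirka, 1989, Chapter 1).

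*(F2)* A connected, Hausdorff, second countable real analytic manifold of dimension one is analytically diffeomorphic to the line or the circle. This follows from the smooth classification and the embedding theorem of Grauert (1958); see Hirsch (1976, Chapter 2).

*The manifold of real branches.* Let $N$ be the set of branches, with their base points, that are based in $\mathbb R^r$ and invariant under conjugation. Each has an injective parametrization with real coefficients. Indeed, conjugation induces an antiholomorphic involution $j$ of the parameter. After a rotation, $j(z)=\bar z+O(|z|^2)$. In the coordinate $(z+\overline{j(z)})/2$, the map $j$ is ordinary conjugation.

For such a parametrization $\nu$ and small real $t$, let $[\nu]_t\in N$ be the branch parametrized by the germ of $\nu$ at $t$. We use the injective maps $t\mapsto[\nu]_t$ as charts. By the uniqueness in (F1), two charts that share a point differ near it by a biholomorphic change of parameter. This change is real, because both parametrizations are injective and commute with conjugation.

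Thus $N$ is an analytic manifold of dimension one, not necessarily second countable, and the base point map $\pi:N\to\mathbb R^r$ is analytic. It is Hausdorff. Branches with different base points are separated by $\pi$, and distinct branches at one point have disjoint small charts by (F1).

*Local lifting.* Fix $x\in\mathbb R^p$ and extend $\Psi$ holomorphically to a small complex ball around $x$. Its $2\times2$ Jacobian minors still vanish. Choose a real direction $v$ such that $c(t)=\Psi(x+tv)$ is non-constant. The image of $c$ is a branch $C\in N$ at $y=\Psi(x)$, with a real parametrization $\nu$.

Let $F$ be one of finitely many local equations of $C$, and shrink the ball so that $F\circ\Psi$ is defined on it. Choose a small $t_0$ with $c'(t_0)\ne0$. By the constant rank theorem, $\Psi$ maps a neighbourhood of $x+t_0v$ into the image of $c$. So $F\circ\Psi$ vanishes on an open set, and hence on the ball. Therefore $\Psi$ maps a neighbourhood of $x$ into $C$.

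The function $h=\nu^{-1}\circ\Psi$ is continuous, and it is holomorphic outside the proper analytic set $\Psi^{-1}(y)$. By Riemann's extension theorem, it is holomorphic. It is real at real points, since $\nu$ is injective and commutes with conjugation.

Let $x'$ be real and near $x$. Along any real direction in which $\Psi$ is non-constant at $x'$, the function $h$ is non-constant and hence open. So the branch obtained at $x'$ is $[\nu]_{h(x')}$, whatever the direction. The assignment $x\mapsto C$ is therefore a well-defined map $\tilde\Psi:\mathbb R^p\to N$, and it equals $h$ in a chart. It is analytic and satisfies $\pi\circ\tilde\Psi=\Psi$.

*Global lifting.* The image of $\tilde\Psi$ is connected and $\sigma$-compact. Cover it by countably many chart intervals that meet it. Their union $N_0$ is connected and second countable, so (F2) gives an analytic covering $\chi:\mathbb R\to N_0$. Since $\mathbb R^p$ is simply connected, $\tilde\Psi=\chi\circ\tau$ for an analytic function $\tau$. Take $\gamma=\pi\circ\chi$. ∎

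**Lemma 20 (Two-Children Criterion).** *A graphically sufficient and consistent family $R'\supseteq R$ belongs to the **MiSE** if and only if every new variable has at least two children in the induced graph.*

*Proof.* Suppose that a new variable $P$ has at most one child, and remove $R'_P$. Variables that did not have target $P$ keep their targets. For any other variable, a direct path to a retained set must start in or pass through $R'_P$. Its segment after the last visit is $R'$-direct, so it ends in a child of $P$. Every variable thus has at most one target, and $R'$ is not minimal.

Conversely, suppose that every new variable has at least two children, and remove any non-empty collection of new sets. The induced graph is acyclic by Proposition 9(3) and Lemma 7, so some removed variable $P$ has only retained children. By graphical consistency, each member of $R'_P$ now has at least two targets. The smaller family is therefore not graphically sufficient. ∎
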